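\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\bar\gamma}
\DeclareMathOperator{\dv}{div}

\title{How Fast Do Dual-Objective GANs Learn?\\ Matching Bounds for Each Data Distribution and Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual-objective GANs, such as the $(\alpha_D,\alpha_G)$-GAN, rest on the premise that the choice of losses governs vanishing gradients and mode collapse. We determine the effect of this choice when the discriminator is optimal and the generated samples follow their gradients in continuous time. For arbitrary smooth positive real and initial densities, we show that the total variation learning curve equals the value of a static variational problem, up to an arbitrarily small additive error and a constant factor in time. The constant depends only on the losses and on the additive error. We deduce a necessary and sufficient condition for one pair of losses to be as fast as another on all problems. It orders the saturating and non-saturating $(\alpha_D,\alpha_G)$-GANs by a single index, equal to $\alpha_D$ and $\alpha_D(1-1/\alpha_G)$, respectively. Finally, we compute the limiting learning curves for Gaussian mixtures of small variance and for product distributions in high dimension. They show that tuning the losses can remove an exponential delay due to vanishing gradients, but cannot change the exponential rate at which mass moves between modes.
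\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) \cite{Goodfellow14} learns a real distribution $P$ through a game. A discriminator D assigns to each point $x$ a score $D(x)\in[0,1]$ for being real, and a generator G moves its samples so as to raise their scores. In the original zero-sum game, G receives almost no gradient at samples that D confidently rejects \cite{Goodfellow14,AB17}. A standard remedy is to give the players different objectives, as in the non-saturating (NS) GAN \cite{Goodfellow14} and the least squares GAN (LSGAN) \cite{Mao17}.

Welfert \emph{et al.} \cite{Welfert23} turn this remedy into a tunable family by means of $\alpha$-loss \cite{Sypherd22},
\[
\ell_\alpha(1,D)=\frac{\alpha}{\alpha-1}\big(1-D^{1-1/\alpha}\big),\qquad \ell_\alpha(0,D)=\ell_\alpha(1,1-D),
\]
with $\alpha=1$ and $\alpha=\infty$ defined by continuity. In their $(\alpha_D,\alpha_G)$-GAN, D classifies with $\ell_{\alpha_D}$. On each of its samples, G minimizes $-\ell_{\alpha_G}(0,D)$ in the saturating version and $\ell_{\alpha_G}(1,D)$ in the NS version. They give conditions under which $P$ is the optimal generated distribution, and they observe that the success of training depends strongly on the parameters. Since the optimum is the same for all these parameters, an explanation must come from the dynamics. How long does a given pair of losses take to learn a given distribution from a given initialization? When is one pair better than another?

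We answer these questions in the setting of Theorems 1 and 2 of \cite{Welfert23}, namely, with unlimited samples and capacity and an optimal D. In this setting the sample gradients are analyzed in \cite{Welfert24}, and training is the Wasserstein gradient flow of an $f$-divergence \cite{Shannon20,Yi23}. Shannon \emph{et al.} \cite{Shannon20} propose tail weights of the divergence as a qualitative guide to its behavior. Huang and Zhang \cite{HZ23} prove that the flow of the vanilla GAN converges, without a rate. Rates for flows with power nonlinearities are known under functional inequalities or regularity assumptions on $P$ \cite{DGGW08,IPS19,Chewi20}. Such upper bounds cannot decide which of two losses is faster on a given problem.

The closest two-sided results that we know concern linear evolutions. Aldous \cite{Aldous82}, Lov\'asz and Winkler \cite{LW98}, and Peres and Sousi \cite{PS15} characterize mixing times of reversible Markov chains through stopping rules and hitting times. Our main theorem is a nonlinear counterpart of the stopping rule characterization. Its proof must be different, since solutions can no longer be superposed. We make the following contributions:
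\begin{itemize}[leftmargin=*]
\item We characterize the learning curve for each real distribution and each initialization (Theorem~\ref{thm:main}). The constants do not depend on either distribution or on the dimension, and no convexity or functional inequality is assumed.
\item For $(\alpha_D,\alpha_G)$-GANs, we express the curve through a penalized total variation GAN, in which the losses only select the norm of the penalty (Theorem~\ref{thm:dual}).
\item We determine exactly when one pair of losses is as fast as another on all problems (Theorem~\ref{thm:order}). In particular, dual objectives can be strictly faster than every zero-sum classification GAN.
\item We compute the limiting curves for Gaussian mixtures, including the 2D-ring, and for high-dimensional product distributions (Theorems~\ref{thm:mixture} and~\ref{thm:product}).
\end{itemize}

\section{Main Results}
\subsection{Training Dynamics}
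The sample space is a torus $\mathcal X=\mathbb R^d/\ell\mathbb Z^d$ of any dimension and side length. A \emph{problem} consists of such a torus, a real distribution $P$, and an initial generated distribution $Q_0$, with smooth positive densities $p$ and $q_0$. The generated distribution at time $t$ is $Q_t$, its density is $q_t$, and $r_t=q_t/p$. We write $\E$ for expectation under $P$, $\|\cdot\|_a$ for the norm of $L^a(P)$, and $f_\pm=\max(\pm f,0)$.

The optimal discriminator is a function of $r_t(x)$. Hence G incurs a loss $g(r_t(x))$ on a sample $x$, where $g:(0,\infty)\to\mathbb R$ is determined by the two losses. Each sample follows the gradient of its own loss, $\dot X_t=-\nabla[g(r_t)](X_t)$, so that $\partial_tq_t=\dv(q_t\nabla g(r_t))$. Equivalently,
\begin{equation}\label{eq:flow}
\partial_t r_t=L\Phi(r_t),\qquad\text{where}\quad Lf=\frac1p\dv(p\nabla f),\quad \Phi(r)=\int_1^r ug'(u)\,du .
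\end{equation}
We assume throughout that $g$ is smooth, that $g'>0$, and that for some $\kappa<\infty$,
\begin{equation}\label{eq:doubling}
\Phi(2r)\le\kappa\,\Phi(r)\qquad\text{for all } r\ge2 .
\end{equation}
By standard parabolic theory \cite{LSU68,Vazquez07}, \eqref{eq:flow} has a unique smooth solution for all $t\ge0$, and $\min r_0\le r_t\le\max r_0$.

The velocity of a sample is $\Phi'(r_t)\nabla\log(p/q_t)$, so $\Phi'$ is the weight that the losses give to its gradient. We say that a pair of losses has \emph{saturation index} $\gamma\in\mathbb R$ if $r^\gamma\Phi'(r)$ stays between two positive constants for $r\ge1$. This implies \eqref{eq:doubling}. In the terminology of \cite{Shannon20}, $2-\gamma$ is the left tail weight. We write $\bg=\min(\gamma_+,1)$.

For $\alpha_D\in(0,\infty)$ and $\alpha_G\in(0,\infty]$, the optimal discriminator is $D=1/(1+r^{\alpha_D})$ \cite[Theorem 1]{Welfert23}. For LSGAN, $D=1/(1+r)$ and $g=(1-D)^2/2$. Differentiating gives Table~\ref{tab:index}. In the NS case, $\gamma<1$ is precisely the condition $\alpha_D+\alpha_G>\alpha_D\alpha_G$ of \cite[Theorem 2]{Welfert23}.

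\begin{table}[h]
\caption{Gradient weights and saturation indices. The vanilla GANs have $\alpha_D=\alpha_G=1$.}
\label{tab:index}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
GAN & $\Phi'(r)$ & $\gamma$\\ \hline
Saturating $(\alpha_D,\alpha_G)$-GAN & $\alpha_D D(1-D)^{1-1/\alpha_G}$ & $\alpha_D$\\
NS $(\alpha_D,\alpha_G)$-GAN & $\alpha_D D^{1-1/\alpha_G}(1-D)$ & $\alpha_D(1-1/\alpha_G)$\\
LSGAN & $D(1-D)^2$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{The Learning Curve}
The \emph{learning curve} is the total variation distance $\cE(t)=d_{\mathrm{TV}}(Q_t,P)=\E(r_t-1)_+$. We compare it with a quantity that involves no dynamics. Call a smooth function $\rho$ on $\mathcal X$ \emph{admissible} if $\rho\ge1$ and $\E\rho\le4$, and define the \emph{static error}
\begin{equation}\label{eq:static}
\cS(t)=\inf_{\rho\text{ admissible}}\E\big(r_0-1+tL\Phi(\rho)\big)_+ .
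\end{equation}
This is the error left by one Euler step of length $t$ for \eqref{eq:flow}, if the right-hand side may be evaluated at the best admissible function.

\begin{theorem}\label{thm:main}
For every pair of losses and every $\eta>0$, there is a constant $C=C(\Phi,\eta)$ such that, for every problem and every $t>0$,
\begin{equation}\label{eq:main}
\cS(Ct)-\eta\ \le\ \cE(t)\ \le\ \cS(t/C)+\eta .
\end{equation}
For each GAN in Table~\ref{tab:index}, $C$ is bounded by a polynomial in $1/\eta$.
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
For the lower bound, we show that a shifted and rescaled time average of $\Phi(r_t)$ has the form $\Phi(\rho)$ with $\rho$ admissible. For the upper bound, we regard the function $t\Phi(\rho)$ in \eqref{eq:static} as a budget that training spends at each point. We divide $\mathcal X$ according to whether the remaining budget is large and positive, moderate, or large and negative. In each region, the error of training is charged to the static error in that same region. Appendix~\ref{app:main} contains the full proof.
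\end{proof}

The static error has a dual form in terms of discriminators. For $\beta\in[0,1]$, with $1/0=\infty$, let
\begin{equation}\label{eq:dual}
\cD_\beta(t)=\sup_{D}\Big\{\E_{X\sim P}[D(X)]-\E_{X\sim Q_0}[D(X)]-t\,\|(LD)_+\|_{1/\beta}\Big\},
\end{equation}
where $D$ ranges over smooth functions from $\mathcal X$ to $[0,1]$. This is the value of a total variation GAN between the data and the \emph{initial} generator, with a second-order penalty of strength $t$.

\begin{theorem}\label{thm:dual}
Suppose the losses have saturation index $\gamma$. If $\gamma\ge0$ and $\gamma\ne1$, then for every $\eta>0$ there is $C=C(\Phi,\eta)$ such that, for every problem and every $t>0$,
\[
\cD_{\bg}(Ct)-\eta\ \le\ \cE(t)\ \le\ \cD_{\bg}(t/C)+\eta .
\]
The upper bound holds for every $\gamma\in\mathbb R$. For every $\gamma>0$ and $\beta\in(0,\bg)$, the lower bound holds with $\cD_\beta$ in place of $\cD_{\bg}$ and $C=C(\Phi,\eta,\beta)$.
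\end{theorem}
The proof is in Appendix~\ref{app:dual}. For a saturating GAN with $\alpha_D<1$, the penalty is an $L^{1/\alpha_D}$ norm. Training is then slow if and only if some discriminator with a small penalty separates $Q_0$ from $P$. The same exponent appears in Pierre's capacity criterion for solvability of the fast diffusion equation with measure data \cite{Pierre87}.

\subsection{Ranking the Losses}
Consider two pairs of losses, with functions $\Phi_1,\Phi_2$ and learning curves $\cE_1,\cE_2$. The first is \emph{as fast as} the second if, for every $\eta>0$, there is $C$ such that
\[
\cE_1(Ct)\le\cE_2(t)+\eta\qquad\text{for every problem and every }t>0 .
\]
The pairs are \emph{equivalent} if each is as fast as the other. The first is \emph{strictly faster} if it is as fast as the second and they are not equivalent. Rescaling a loss does not affect these relations.

\begin{theorem}\label{thm:order}
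The first pair is as fast as the second if and only if
\[
\liminf_{r\to\infty}\Phi_1(r)/\Phi_2(r)>0 .
\]
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
The static error is monotone in $\Phi$, so sufficiency follows from Theorem~\ref{thm:main}. For necessity, we start G on a mode of real probability about $1/M$ and show that the training time is inversely proportional to $\Phi(M)$. See Appendix~\ref{app:order}.
\end{proof}

\begin{corollary}\label{cor:order}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Pairs with the same saturation index are equivalent, and so are all pairs with index greater than $1$. In all other cases, the pair with the smaller index is strictly faster. In particular, $\alpha_G$ is immaterial in the saturating $(\alpha_D,\alpha_G)$-GAN, and LSGAN is equivalent to the saturating vanilla GAN.
\item The NS $(\alpha_D,1)$-GAN is as fast as every pair whose gradient weight $\Phi'$ is bounded.
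\item Every NS $(\alpha_D,\alpha_G)$-GAN with $\alpha_G\le1$ is strictly faster than every zero-sum GAN that has a nonnegative classification loss and satisfies our standing assumptions.
\end{enumerate}
\end{corollary}
\begin{proof}
As $r\to\infty$, $\Phi(r)$ has order $r^{1-\gamma}$, $\log r$, or $1$ when $\gamma<1$, $\gamma=1$, or $\gamma>1$, respectively. This gives (i) and (ii). In a zero-sum GAN with a loss $\ell\ge0$, the increasing function $g=-\ell(0,D)$ is bounded above. Thus $g'$ is integrable on $[1,\infty)$, and $\Phi(r)/r=\int_1^r(u/r)g'(u)\,du\to0$. Since $\gamma\le0$ for the NS GANs in (iii), the claim follows.
\end{proof}

Part (i) agrees with the saturating 2D-ring experiments of \cite{Welfert23}, where lowering $\alpha_D$ helps and varying $\alpha_G$ has little effect.

\section{Illustration of Results}
Because $\cS$ has coefficient one on both sides of \eqref{eq:main}, our results yield exact limits. In this section, the losses are fixed and have saturation index $\gamma$.

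\subsection{Gaussian Mixtures and the 2D-Ring}
Fix the torus, $Q_0$, distinct centers $\mu_1,\dots,\mu_k$, and positive weights $\pi_i$ with sum one. Let $P=\sum_i\pi_iN_i$, where $N_i$ is the Gaussian $\mathcal N(\mu_i,\sigma^2\mathrm{Id})$ wrapped onto the torus. Let $R(x)$ be the distance from $x$ to the nearest center, and let $V_i$ be the Voronoi cell of $\mu_i$. Given $s>0$, link two centers if their distance is less than $2s$, and call the connected components of this graph \emph{clusters}. For a cluster $I$, put
\[
\pi_I=\sum_{i\in I}\pi_i,\qquad V_I=\bigcup_{i\in I}V_i,\qquad A_I(s)=V_I\cap\{\bg R^2<s^2\}.
\]

\begin{theorem}\label{thm:mixture}
If $s>0$ and $2s$ is not the distance between two centers, then
\begin{equation}\label{eq:mixture}
\lim_{\sigma\to0}\cE\big(e^{s^2/(2\sigma^2)}\big)=\sum_{\text{clusters }I}\big(\pi_I-Q_0(A_I(s))\big)_+ .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:mixture}. The formula separates two instabilities.
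\begin{itemize}[leftmargin=*]
\item \emph{Vanishing gradients.} Mass that starts at distance $R$ from the centers reaches a mode on the time scale $\exp(\bg R^2/(2\sigma^2))$. The losses control this exponent and can reduce it to zero.
\item \emph{Mode collapse.} Mass crosses a gap of length $2s$ between clusters on the time scale $\exp(s^2/(2\sigma^2))$. This is the Arrhenius exponent of linear diffusion \cite{FW12}, whatever the value of $\gamma$.
\end{itemize}
For example, take eight equally spaced modes on the unit circle, in a large torus. Suppose $Q_0$ is concentrated near the origin and its masses on the eight cells differ from the weights $\pi_i$. The limiting error stays near one until $s^2\approx\bg$, and the imbalance between the cells persists until $s^2=\sin^2(\pi/8)\approx0.146$. For the saturating GAN, lowering $\alpha_D$ from $1$ therefore reduces the exponent of the training time linearly, until $\alpha_D$ reaches about $0.146$.

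\subsection{High-Dimensional Data}
An exponential delay also occurs without small variances or separated modes. Fix distinct distributions $P^{(1)},Q^{(1)}$ with smooth positive densities on a circle, and let $H=D_{\mathrm{KL}}(Q^{(1)}\|P^{(1)})$. Let $P$ and $Q_0$ be their $d$-fold products.

\begin{theorem}\label{thm:product}
We have
\[
\lim_{d\to\infty}\cE(e^{sd})=\begin{cases}1,&0<s<\bg H,\\ 0,&s>\bg H.\end{cases}
\]
If $\gamma\le0$, any fixed positive error is reached in time $O(\log d)$.
\end{theorem}
The proof is in Appendix~\ref{app:product}. Thus the saturating $(\alpha_D,\alpha_G)$-GAN needs time $\exp(\min(\alpha_D,1)Hd+o(d))$, whereas the NS version with $\alpha_G\le1$ needs at most logarithmic time.

\section{Concluding Remarks}
With an optimal discriminator and an unrestricted generator, the speed of training is determined by a static problem, and the losses enter only through the growth of $\Phi$. Our time variable is the accumulated learning rate in the limit of small steps. The results therefore do not cover finite networks, a lagging discriminator, or instabilities caused by large steps. The last of these may explain why the NS image experiments of \cite{Welfert23} favor $\alpha_G>1$. Identifying the best saturation index under a step-size constraint remains open.

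\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Preliminaries}
For smooth functions, $\E[fLh]=-\E[\nabla f\cdot\nabla h]$ and $L\psi(f)=\psi'(f)Lf+\psi''(f)|\nabla f|^2$. In particular, $\E[\chi(f-h)L(f-h)]\le0$ for every smooth nondecreasing $\chi$. Letting $\chi$ increase to $\one_{(0,\infty)}$ gives Kato's inequality,
\begin{equation}\label{eq:kato}
\E[\one_{\{f>h\}}Lf]\le\E[\one_{\{f>h\}}Lh].
\end{equation}
If $f_t(x)$ is jointly smooth, then $\E(f_t)_+$ is locally Lipschitz in $t$, with derivative $\E[\one_{\{f_t>0\}}\partial_tf_t]$ for almost every $t$. Together with \eqref{eq:kato}, this gives the standard fact that $\E(r_t-\tilde r_t)_+$ is nonincreasing for any two solutions of \eqref{eq:flow}. Taking $\tilde r=1$ shows that $\cE$ is nonincreasing. So is $\cS$: if $t'>t$, then $t\Phi(\rho)=t'\Phi(\rho')$ with $1\le\rho'\le\rho$.

Let $0<\eta<1/4$. It suffices to prove \eqref{eq:main} with additive error $10\eta$. Replacing $r_0$ by $(1-\eta)r_0+\eta$ changes each of $\cE(t)$ and $\cS(t)$ by at most $\eta$. We may therefore assume that $r_0\ge\eta$ and aim for additive error $8\eta$. Put
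\[
w_t=\Phi(r_t),\qquad B=-\Phi(\eta)>0,\qquad W_t=\int_0^t(w_u+B)\,du .
\]
Since $r_t\ge\eta$, the function $W_t$ is nonnegative and nondecreasing in $t$. Moreover,
\begin{equation}\label{eq:integrated}
r_t=r_0+LW_t .
\end{equation}

\subsection{The Lower Bound}
The next lemma plays the role that the B\'enilan--Crandall estimate \cite{BC81} plays for power nonlinearities. It requires neither homogeneity nor concavity of $\Phi$.

\begin{lemma}\label{lem:average}
Let $a=\max(1,B/\Phi(2))$ and $C_1=a+1$. For every $T>0$, there is an admissible $\rho_T$ such that $W_T=C_1T\,\Phi(\rho_T)$.
\end{lemma}
\begin{proof}
For $0\le t\le T$, define
\[
y_t=\frac{W_t+B(T-t)}{aT+t}=\frac{aT\,(B/a)+\int_0^tw_u\,du}{aT+t}.
\]
The first expression shows that $y_t\ge0$. The second is a weighted average of $B/a\in[0,\Phi(2)]$ and the values $w_u$, so $y_t$ lies in the range of $\Phi$. Hence $\rho_t=\Phi^{-1}(y_t)$ is smooth, $\rho_t\ge1$, and $\rho_0\le2$.

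Since $\partial_ty_t=(w_t-y_t)/(aT+t)$, we have $\partial_t\rho_t\le0$ on $\{\rho_t>r_t\}=\{y_t>w_t\}$. By \eqref{eq:kato} and \eqref{eq:integrated},
\[
\frac{d}{dt}\E(\rho_t-r_t)_+\le-\E[\one_{\{y_t>w_t\}}Lw_t]\le-\E[\one_{\{y_t>w_t\}}Ly_t]=\frac{\E[\one_{\{y_t>w_t\}}(r_0-r_t)]}{aT+t}\le\frac1T .
\]
Thus $\E\rho_T\le\E r_T+\E(\rho_0-r_0)_++1\le4$. Finally, $y_T=W_T/(C_1T)$.
\end{proof}
Lemma~\ref{lem:average} and \eqref{eq:integrated} give $\cS(C_1T)\le\E(r_0-1+LW_T)_+=\cE(T)$, which is the lower bound.

\subsection{Test Functions with Small Gradients}
For $A>0$, fix a smooth $\chi_A$ that equals $0$ on $(-\infty,0]$ and $1$ on $[A,\infty)$, with $0\le\chi_A'\le2/A$. The function $\Psi(r)=\int_1^r\chi_A(\Phi(u))\,du$ lies between $0$ and $(r-1)_+$, and
\[
\frac d{dt}\E\Psi(r_t)=-\E[\chi_A'(w_t)|\nabla w_t|^2]\le-\frac A2\|\nabla\chi_A(w_t)\|_2^2 .
\]
Therefore
\begin{equation}\label{eq:dissipation}
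\int_0^\infty\|\nabla\chi_A(w_t)\|_2^2\,dt\le\frac2A .
\end{equation}
We transport such a function backward in time, as in the classical duality method for uniqueness \cite{Vazquez07}.

\begin{lemma}\label{lem:backward}
For every $T'>0$, there are smooth functions $\varphi_t:\mathcal X\to[0,1]$, $0\le t\le T'/2$, such that
\[
\E[\varphi_t(r_t-1)]\ge\cE(T')-\eta,\qquad \|\nabla\varphi_t\|_2^2\le\frac{4}{T'\,\Phi(1+\eta)} .
\]
\end{lemma}
\begin{proof}
Take $A=\Phi(1+\eta)$ in \eqref{eq:dissipation}. For some $t_*\in[T'/2,T']$, the function $\varphi_{t_*}=\chi_A(w_{t_*})$ satisfies the gradient bound. It vanishes where $r_{t_*}\le1$ and equals one where $r_{t_*}\ge1+\eta$. Hence $\E[\varphi_{t_*}(r_{t_*}-1)]\ge\cE(t_*)-\eta\ge\cE(T')-\eta$.

Let $b_t=\Phi(r_t)/(r_t-1)$, with value $\Phi'(1)$ where $r_t=1$. This function is smooth and positive. Solve the linear equation $\partial_t\varphi_t=-b_tL\varphi_t$ backward from $t_*$. By the maximum principle, $0\le\varphi_t\le1$. Also,
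\[
\frac d{dt}\E[\varphi_t(r_t-1)]=-\E[w_tL\varphi_t]+\E[\varphi_tLw_t]=0,\qquad
\frac d{dt}\|\nabla\varphi_t\|_2^2=2\,\E[b_t(L\varphi_t)^2]\ge0 .
\]
Both bounds therefore hold for all $t\le t_*$.
\end{proof}

\subsection{The Upper Bound}
Fix $\lambda>0$ and an admissible $\rho$, and put
\[
U=\lambda\Phi(\rho)\ge0,\qquad e=r_0-1+LU,\qquad \delta=\E e_+=\E e_- .
\]
We show that $\cE(T')\le\delta+8\eta$ for $T'=C_2\lambda$, where $C_2$ depends only on $\Phi$ and $\eta$. Taking the infimum over $\rho$ then completes the proof. We may assume that $\delta\le1$.

The remaining budget $v_t=U-W_t$ is nonincreasing in $t$. By \eqref{eq:integrated},
\begin{equation}\label{eq:budget}
r_t-1=e-Lv_t,\qquad\text{and hence}\qquad \E(-Lv_t)_+\le\cE(t)+\delta\le2 .
\end{equation}

\noindent\textbf{Case 1:} $\Phi(\infty)<\infty$. By \eqref{eq:budget} at $t=0$, we have $\|\nabla U\|_2^2=\E[U(-LU)]\le2\lambda\Phi(\infty)$. Lemma~\ref{lem:backward} gives
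\[
\cE(T')-\eta\le\E[\varphi_0e]+\E[\nabla\varphi_0\cdot\nabla U]\le\delta+\Big(\frac{8\lambda\Phi(\infty)}{T'\Phi(1+\eta)}\Big)^{1/2}.
\]
Thus $C_2=8\Phi(\infty)/(\eta^2\Phi(1+\eta))$ suffices.

\medskip
\noindent\textbf{Case 2:} $\Phi(\infty)=\infty$. Let $\Lambda=\kappa^{\lceil\log_2(1/\eta)\rceil}$. By \eqref{eq:doubling},
\begin{equation}\label{eq:Lambda}
\Phi(r/\eta)\le\Lambda\Phi(r)\qquad\text{for }r\ge2 .
\end{equation}
Set
\[
K=C_1\Phi(4/\eta),\qquad A=\frac{64K}{\eta^2},\qquad T=\frac{2\Lambda\lambda A}{K},\qquad T'=\frac{2AT}{\Phi(1+\eta)} .
\]
Then $A\ge\Phi(2)$ and $T'\ge2T$. For $0\le t\le T$, take $\varphi_t$ from Lemma~\ref{lem:backward} and define
\[
\phi_t=1-(1-\varphi_t)(1-\chi_A(w_t))\in[0,1].
\]
We have $\phi_t\ge\varphi_t$, with equality where $r_t\le1$. Hence
\begin{equation}\label{eq:witness}
\cE(T')-\eta\le\E[\phi_t(r_t-1)] .
\end{equation}
Also, $\phi_t=1$ where $w_t\ge A$. Since $|\nabla\phi_t|\le|\nabla\varphi_t|+|\nabla\chi_A(w_t)|$, Lemma~\ref{lem:backward} and \eqref{eq:dissipation} give
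\begin{equation}\label{eq:gradient}
\frac1T\int_0^T\|\nabla\phi_t\|_2\,dt\le2\sqrt{\frac{2}{AT}} .
\end{equation}

Choose a smooth nondecreasing function $a_1$ that equals $0$ on $(-\infty,KT]$ and $1$ on $[2KT,\infty)$. Put
\[
a_3(v)=a_1(-v),\qquad a_2=1-a_1-a_3,\qquad \psi(v)=\int_{-\infty}^va_1,\qquad \theta(v)=\int_{-\infty}^va_2 .
\]
Then $0\le a_j\le1$, $0\le\psi(v)\le v_+$, and $0\le\theta\le4KT$. Below, $a_j$ stands for $a_j(v_t)$, and $\nu_j=|a_j'(v_t)|\,|\nabla v_t|^2$ for $j=1,3$. The chain rule gives $L\theta(v_t)=a_2Lv_t-\nu_1+\nu_3$. Combining this with \eqref{eq:budget}, we obtain
\[
r_t-1=\big[a_1(r_t-1)-\nu_1\big]+\big[a_2e-L\theta(v_t)\big]+\big[a_3(r_t-1)+\nu_3\big].
\]
Multiply by $\phi_t$, take expectations, and call the resulting terms $I_1(t)$, $I_2(t)$, and $I_3(t)$. We bound them in three steps.

\medskip
\noindent\textbf{Step 1: large positive budget.} Define
\[
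z_t=A+\frac{\psi(v_t)}{2\Lambda\lambda},\qquad m_t=\Phi^{-1}(z_t)\ge2,\qquad F(t)=\E\max(r_t,m_t),\qquad \Omega_t=\{w_t>z_t\}.
\]
The function $m_t$ is nonincreasing in $t$. By \eqref{eq:kato} and \eqref{eq:budget}, for almost every $t$,
\[
F'(t)=\E[\one_{\Omega_t^c}\partial_tm_t]+\E[\one_{\Omega_t}Lw_t]\le\E[\one_{\Omega_t}Lz_t]
=\frac{\E\big[\one_{\Omega_t}\big(a_1e-a_1(r_t-1)+\nu_1\big)\big]}{2\Lambda\lambda}.
\]
Since $\phi_t=1$ on $\Omega_t$, this set contributes at most $\E[a_1e_+]-2\Lambda\lambda F'(t)$ to $I_1(t)$. Outside $\Omega_t$ we have $r_t\le m_t\le m_0$, and $a_1$ vanishes unless $U>KT$. Consequently,
\[
I_1(t)\le\E[a_1e_+]-2\Lambda\lambda F'(t)+J,\qquad\text{where } J=\E[\one_{\{U>KT\}}m_0].
\]
On $\{U>KT\}$ we have $\Phi(\rho)>2\Lambda A$, so
\[
\Phi(m_0)\le A+\frac{\Phi(\rho)}{2\Lambda}\le\frac{\Phi(\rho)}{\Lambda}.
\]
By \eqref{eq:Lambda}, this implies $m_0\le\eta\rho$ on that set. Hence $J\le4\eta\le1$.

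On $\{U\le KT\}$ we have $m_0=\Phi^{-1}(A)$. Thus $F(0)\le1+\Phi^{-1}(A)+J$, while $F(T)\ge\Phi^{-1}(A)$, so $F(0)-F(T)\le2$. Since $2\Lambda\lambda/T=\eta^2/64$, we conclude that
\begin{equation}\label{eq:I1}
\frac1T\int_0^T\big(I_1(t)-\E[a_1e_+]\big)\,dt\le\frac{\eta^2}{32}+4\eta\le5\eta .
\end{equation}

\noindent\textbf{Step 2: moderate budget.} Integration by parts gives $I_2(t)\le\E[a_2e_+]+\|\nabla\phi_t\|_2\|\nabla\theta(v_t)\|_2$. By \eqref{eq:budget},
\[
\|\nabla\theta(v_t)\|_2^2\le\E[a_2|\nabla v_t|^2]=\E[\theta(v_t)(-Lv_t)]\le8KT .
\]
With \eqref{eq:gradient}, this yields
\begin{equation}\label{eq:I2}
\frac1T\int_0^T\big(I_2(t)-\E[a_2e_+]\big)\,dt\le8\sqrt{K/A}=\eta .
\end{equation}

\noindent\textbf{Step 3: large negative budget.} Since $a_3'\le0$, integration by parts gives $\E\nu_3=\E[a_3Lv_t]$. By \eqref{eq:budget},
\[
I_3(t)\le\E[a_3r_t]+\E\nu_3=\E[a_3(1+e)]\le\E[a_3e_+]+P(v_t<-KT).
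\]
If $v_t<-KT$, then $W_T\ge W_t>KT$, so the function in Lemma~\ref{lem:average} satisfies $\rho_T>4/\eta$. By Markov's inequality,
\begin{equation}\label{eq:I3}
I_3(t)-\E[a_3e_+]\le\eta .
\end{equation}

Now average \eqref{eq:witness} over $[0,T]$ and add \eqref{eq:I1}--\eqref{eq:I3}. Since $a_1+a_2+a_3=1$, we obtain $\cE(T')\le\delta+8\eta$, with
\[
C_2=\frac{T'}{\lambda}=\frac{2^{14}\,C_1\Lambda\,\Phi(4/\eta)}{\eta^4\,\Phi(1+\eta)} .
\]
The quantities $\Lambda$, $\Phi(4/\eta)$, and $1/\Phi(1+\eta)$ are polynomially bounded in $1/\eta$. For the GANs in Table~\ref{tab:index}, so is $B$, and hence so are $C_1$ and $C_2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
Let $\mathcal U_\beta(t)$ be the set of smooth $U\ge0$ with $\|U\|_{1/(1-\beta)}\le t$. We first show that
\begin{equation}\label{eq:primal}
\cD_\beta(t)=\inf_{U\in\mathcal U_\beta(t)}\E(r_0-1+LU)_+ .
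\end{equation}
For smooth $\phi=1-D$, duality of Lebesgue norms shows that the objective in \eqref{eq:dual} equals
\begin{equation}\label{eq:objective}
\E[\phi(r_0-1)]-t\|(L\phi)_-\|_{1/\beta}=\inf_{U\in\mathcal U_\beta(t)}\E[\phi(r_0-1+LU)] .
\end{equation}
This proves ``$\le$'' in \eqref{eq:primal}.

For the converse, denote the right-hand side of \eqref{eq:primal} by $m$. The measurable functions $\phi:\mathcal X\to[0,1]$ form a weak-$*$ compact convex set, and $\mathcal U_\beta(t)\subset C^2(\mathcal X)$ is convex. The expression $\E[\phi(r_0-1+LU)]$ is affine and continuous in each variable. By the minimax theorem \cite{Sion58}, some measurable $\phi$ makes it at least $m$ for all $U\in\mathcal U_\beta(t)$. The semigroup $e^{uL}$ is self-adjoint and preserves $\mathcal U_\beta(t)$. Hence, for $u>0$, the smooth function $\phi_u=e^{uL}\phi\in[0,1]$ satisfies
\[
\E[\phi(r_0-1)]+\E[\phi_uLU]\ge m\qquad\text{for all }U\in\mathcal U_\beta(t).
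\]
As $u\to0$, we have $\E[\phi_u(r_0-1)]\to\E[\phi(r_0-1)]$. Applying \eqref{eq:objective} to $\phi_u$ proves \eqref{eq:primal}.

We now compare \eqref{eq:primal} with \eqref{eq:static}. Let $U\in\mathcal U_{\bg}(t)$. If $\bg<1$, there is $c>0$ such that $\Phi(r)\ge cr^{1-\bg}$ for $r\ge2$. Then
\[
\rho=\Phi^{-1}(cU/t)\le\max\big(2,(U/t)^{1/(1-\bg)}\big)
\]
is admissible. If $\bg=1$, the same formula for $\rho$ with $c=\Phi(2)$ gives $1\le\rho\le2$. In both cases,
\begin{equation}\label{eq:compare}
\cS(t/c)\le\cD_{\bg}(t).
\end{equation}
Conversely, if $\Phi(r)\le C'r^{1-\beta}$ on $[1,\infty)$, then
\begin{equation}\label{eq:norm}
\|\Phi(\rho)\|_{1/(1-\beta)}\le4C'\qquad\text{for every admissible }\rho,
\end{equation}
and hence $\cD_\beta(4C't)\le\cS(t)$. Such a $C'$ exists when $0<\beta<\bg$. It also exists for $\beta=\bg$ when $\gamma\ge0$ and $\gamma\ne1$. Theorem~\ref{thm:main} now gives all the assertions. \hfill$\square$

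\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
Write $\cS_1$ and $\cS_2$ for the two static errors.

\medskip
\noindent\textbf{Sufficiency.} Both $\Phi_j$ have a simple zero at $1$, so the hypothesis gives $\Phi_1\ge c\,\Phi_2$ on $[1,\infty)$ for some $c>0$. If $\rho$ is admissible, then so is $\Phi_1^{-1}(c\,\Phi_2(\rho))\le\rho$. Hence $\cS_1(t/c)\le\cS_2(t)$. By Theorem~\ref{thm:main}, for a constant $C$ independent of the problem,
\[
\cE_1(C^2t/c)\le\cS_1(Ct/c)+\eta\le\cS_2(Ct)+\eta\le\cE_2(t)+2\eta .
\]

\noindent\textbf{Necessity.} Suppose the first pair is as fast as the second. Apply this hypothesis once and Theorem~\ref{thm:main} twice, each time with $\eta=1/8$. We obtain a constant $C$ such that, for every problem and every $t$,
\begin{equation}\label{eq:implication}
\cS_2(t)=0\quad\Longrightarrow\quad\cS_1(Ct)<1/2 .
\end{equation}
On $\mathbb R/6\mathbb Z$, let $f$ be a smooth even density that is positive exactly on $(-1,1)$. Fix $M\ge4$. For small $\epsilon>0$, put
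\[
p=(1-\epsilon)\Big[\frac1Mf+\Big(1-\frac1M\Big)f(\cdot-3)\Big]+\frac\epsilon6,\qquad q_0=(1-\epsilon)f+\frac\epsilon6,\qquad F(y)=\int_{-y}^y(q_0-p).
\]
We have $0\le F\le1$ on $[0,3]$ and $F=(1-\epsilon)(1-1/M)$ on $[1,2]$. As $\epsilon\to0$, the function $\epsilon/p$ converges boundedly to $6\cdot\one_{[1,2]}$ on $[0,3]$.

The function $U_*(x)=\frac12\int_x^3F/p$ is smooth, even, periodic, and nonnegative, and it satisfies $r_0-1+LU_*=0$. It is nonincreasing on $[0,3]$, with $\epsilon U_*(0)\to3(1-1/M)$ and $\epsilon U_*(2)\to0$. Let $t=3/(\epsilon\Phi_2(M))$. For small $\epsilon$, the function $\Phi_2^{-1}(U_*/t)$ is at most $M$ everywhere and at most $2$ outside $(-2,2)$. Since $P((-2,2))\le2/M$, it is admissible. Thus $\cS_2(t)=0$.

By \eqref{eq:implication}, there is an admissible $\rho$ such that $U=Ct\,\Phi_1(\rho)$ satisfies $\E(r_0-1+LU)_+\le1/2$. Let $\bar U(y)=U(y)+U(-y)$. Integrating $p(r_0-1+LU)=q_0-p+(pU')'$ over $[-y,y]$ gives
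\[
F(y)+p(y)\bar U'(y)\le1/2\qquad\text{for }0\le y\le3 .
\]
Since $\bar U(2)\ge0$, for small $\epsilon$ and all $x\in[0,1]$ we have
\[
\epsilon\bar U(x)\ge\int_x^2\Big(F-\frac12\Big)\frac\epsilon p\ \ge\ 6\Big(\frac34(1-\epsilon)-\frac12\Big)-\frac12\int_0^1\frac\epsilon p\ \ge\ 1 .
\]
By symmetry of $p$, it follows that $P(U\ge1/(2\epsilon))\ge\frac12P([-1,1])>1/(4M)$. On the other hand, $P(\rho>16M)\le1/(4M)$. Some point therefore has both $U\ge1/(2\epsilon)$ and $\rho\le16M$, so $Ct\,\Phi_1(16M)\ge1/(2\epsilon)$. Substituting the value of $t$ and using \eqref{eq:doubling} for $\Phi_1$, we obtain $\Phi_2(M)\le6C\kappa^4\,\Phi_1(M)$ for all $M\ge4$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}
Write $t(s)=e^{s^2/(2\sigma^2)}$, and let $\Gamma(s)$ be the right-hand side of \eqref{eq:mixture}. Near the given $s$, the clusters do not change and $\Gamma$ is continuous. For $s'>s$, we have $t(s')/t(s)\to\infty$. By Theorem~\ref{thm:main} and \eqref{eq:compare}, it therefore suffices to prove, for every $s$ as in the theorem, that
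\begin{equation}\label{eq:goals}
\limsup_{\sigma\to0}\cD_{\bg}(t(s))\le\Gamma(s)\le\liminf_{\sigma\to0}\cS(t(s)).
\end{equation}

Lift the centers to a periodic subset of $\mathbb R^d$. Up to a null set, we identify $V_i$ with the open Voronoi cell of one lift of $\mu_i$, which is convex. On compact subsets of this cell, all other Gaussian terms of $p$ are exponentially smaller than the one centered at $\mu_i$. Hence
\begin{equation}\label{eq:score}
\sigma^2\nabla\log p(x)\to-(x-\mu_i)\qquad\text{in }C^1_{\mathrm{loc}}(V_i).
\end{equation}
We also use the elementary Gaussian bounds $\sup|\nabla\log p|=O(\sigma^{-2})$ and $P(R\ge u)\le\exp(-(u^2-o(1))/(2\sigma^2))$ for fixed $u>0$.

\begin{lemma}\label{lem:cells}
Let $\beta\in[0,1]$, and let $\phi_\sigma:\mathcal X\to[0,1]$ be smooth with $\|(L\phi_\sigma)_-\|_{1/\beta}\le1/t(s)$. Every sequence $\sigma\to0$ has a subsequence along which $\phi_\sigma$ has a weak-$*$ limit $\phi$ in $L^\infty(dx)$ and, for some constants $c_I\in[0,1]$,
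\[
\E_{N_i}|\phi_\sigma-c_I|\to0\quad(i\in I),\qquad \phi\le c_I\quad\text{a.e. on }V_I\cap\{\beta R^2<s^2\}.
\]
\end{lemma}
\begin{proof}
We have $\|\nabla\phi_\sigma\|_2^2=-\E[\phi_\sigma L\phi_\sigma]\le1/t(s)$. Choose $s'\in(0,s)$ so that linked centers are at distance less than $2s'$. On the lifted ball of radius $s'$ about $\mu_i$, we have $p\ge1/t(s')$ for small $\sigma$. The Lebesgue integral of $|\nabla\phi_\sigma|^2$ over this ball is therefore exponentially small.

By the Poincar\'e inequality on the ball, $\phi_\sigma$ is exponentially close in $L^2(dx)$ to its average there. Pass to a subsequence along which these averages converge and $\phi_\sigma$ converges weak-$*$. Balls of linked centers overlap on the torus, so the limit $c_I$ depends only on the cluster, and $\phi=c_I$ on these balls. The Gaussian centered at $\mu_i$ has density $O(\sigma^{-d})$ and concentrates on its ball. This proves the first assertion.

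Next, let $\xi\ge0$ be smooth and compactly supported in the convex open set $O=V_i\cap\{\beta R^2<s^2\}$. By H\"older's inequality,
\[
\int\xi\,(L\phi_\sigma)_-\,dx\le\frac{\|\xi/p\|_{1/(1-\beta)}}{t(s)}\le\frac{C_\xi\,\sup_{\operatorname{supp}\xi}p^{-\beta}}{t(s)}\to0 .
\]
Integrating by parts and using \eqref{eq:score}, we get
\[
\sigma^2\!\int\xi L\phi_\sigma\,dx=\int\phi_\sigma\,\dv\big(\sigma^2\nabla\xi-\xi\,\sigma^2\nabla\log p\big)\,dx\ \to\ \int\phi\,\dv\big(\xi\,(x-\mu_i)\big)\,dx .
\]
The limit is nonnegative by the preceding bound. Thus $(x-\mu_i)\cdot\nabla\phi\le0$ on $O$ in the sense of distributions. For each $u\in(0,1)$, this gives $\phi(x)\le\phi(\mu_i+u(x-\mu_i))$ for almost every $x\in O$. For small $u$, the right-hand side equals $c_I$.
\end{proof}

\noindent\textbf{First inequality in \eqref{eq:goals}.} Choose $\phi_\sigma=1-D$ whose objective \eqref{eq:objective}, with $\beta=\bg$, is nonnegative and within $o(1)$ of $\cD_{\bg}(t(s))$. Its penalty is at most one, so Lemma~\ref{lem:cells} applies. Put $b_I=Q_0(A_I(s))$. Along the resulting subsequence, the limit superior of the objective is at most
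\[
\sum_Ic_Ib_I+\Big(1-\sum_Ib_I\Big)-\sum_Ic_I\pi_I=\sum_I(1-c_I)(\pi_I-b_I)\le\Gamma(s).
\]

\noindent\textbf{Second inequality in \eqref{eq:goals}.} Choose $s<s_1<s_2$ so that no distance between centers lies in $[2s,2s_2]$. Put $t=t(s)$ and $\tau=t(s_1)$. Let $U=t\Phi(\rho)$, where $\rho$ is any admissible function, possibly depending on $\sigma$. We construct a test function from two pieces.

Call a cluster \emph{deficient} if $\pi_I>Q_0(A_I(s))$. Fix a smooth $f:\mathcal X\to[0,1]$ that equals $0$ within distance $s_2$ of the centers of deficient clusters and $1$ within distance $s_2$ of the other centers. Then $\tau\|\nabla f\|_2^2\to0$. Let $\omega=(1+U/\sqrt{t\tau})^{-1}$, and let $h$ minimize
\[
\tau\|\nabla h\|_2^2+\E[\omega(h-f)^2].
\]
The minimizer is smooth, solves $\tau Lh=\omega(h-f)$, and takes values in $[0,1]$ by the maximum principle. Consequently,
\begin{equation}\label{eq:h}
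|Lh|\le1/\tau,\qquad \E[U|Lh|]\le\sqrt{t/\tau}\to0 .
\end{equation}
Comparison with $f$ gives $\E[\omega(h-f)^2]\to0$. Since $\E\rho\le4$ and $t/\tau\to0$, we have $P(\omega<1/2)\to0$. Hence $\E|h-f|\to0$. Apply Lemma~\ref{lem:cells} to $1-h$ with $\beta=0$. For each nondeficient cluster, $c_I=0$, and therefore $\int_{V_I}(1-h)\,dQ_0\to0$.

For the second piece, fix a smooth $\zeta:\mathcal X\to[0,1]$ that equals $0$ on $\{\bg R^2\le s_1^2\}$ and $1$ on $\{\bg R^2\ge s_2^2\}$. Then $\E\zeta\to0$. If $\bg=0$, then $\zeta=0$. Otherwise, choose $\beta\in(0,\bg)$ with $\beta s_1^2>\bg s^2$. By \eqref{eq:norm} and the Gaussian bounds,
\begin{equation}\label{eq:zeta}
\E[U|L\zeta|]\le\|U\|_{1/(1-\beta)}\|L\zeta\|_{1/\beta}=O\big(t\,\sigma^{-2}\,P(\bg R^2\ge s_1^2)^\beta\big)\to0 .
\end{equation}

Let $\phi=\max(h,\zeta)$. It is the uniform limit of $\phi_n=n^{-1}\log(e^{nh}+e^{n\zeta})$, and convexity gives $L\phi_n\ge-|Lh|-|L\zeta|$. Since $U\ge0$, \eqref{eq:h} and \eqref{eq:zeta} imply $\E[\phi LU]\ge-o(1)$. Thus
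\begin{align*}
\E(r_0-1+LU)_+&\ge\E[\phi(r_0-1)]-o(1)=\E[1-\phi]-\E_{Q_0}[1-\phi]-o(1)\\
&\ge\sum_{I\text{ deficient}}\big(\pi_I-Q_0(A_I(s_2))\big)-o(1).
\end{align*}
Choose $\rho$ within $o(1)$ of the infimum in \eqref{eq:static}, let $\sigma\to0$, and then let $s_2\downarrow s$. This proves \eqref{eq:goals}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:product}}\label{app:product}
Fix $\epsilon\in(0,H)$. By the law of large numbers, $d^{-1}\log r_0\to H$ in $Q_0$-probability.

\medskip
\noindent\textbf{Upper bound.} The one-dimensional operator has a spectral gap, and $e^{uL}r_0$ is a product over the coordinates. Hence, for constants $c,C>0$ independent of $d$,
\[
\|e^{uL}r_0-1\|_2^2\le(1+Ce^{-cu})^d-1 .
\]
This tends to zero for $u=(2/c)\log d$. Let $M=e^{d(H+\epsilon)}$ and $\tilde r=r_0/(1+r_0/M)$. Then $\tilde r\le\min(r_0,M)$ and
\[
\E(r_0-\tilde r)=\E_{Q_0}\Big[\frac{r_0}{M+r_0}\Big]\to0 .
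\]
The function $U=\int_0^ue^{yL}\tilde r\,dy$ is nonnegative and satisfies
\[
\|U\|_{1/(1-\bg)}\le u\,\|\tilde r\|_{1/(1-\bg)}\le uM^{\bg},\qquad r_0-1+LU\le(r_0-\tilde r)+(e^{uL}r_0-1).
\]
By \eqref{eq:primal}, $\cD_{\bg}(uM^{\bg})\to0$. Since $\epsilon$ is arbitrary, Theorem~\ref{thm:dual} gives $\cE(e^{sd})\to0$ for $s>\bg H$. When $\bg=0$, it gives the bound $O(\log d)$.

\medskip
\noindent\textbf{Lower bound.} Let $0<s<\bg H$. Choose $\beta\in(0,\bg)$ and $\epsilon$ so that $s<\beta(H-\epsilon)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $H-\epsilon$ and equals one above $H-\epsilon/2$, and put $\phi=\chi(d^{-1}\log r_0)$.

The argument of $\chi$ is an average of one fixed smooth function over the $d$ coordinates. The chain rule therefore gives $|L\phi|\le C$, uniformly in $d$. Both $\phi$ and $L\phi$ vanish outside $\{r_0\ge e^{d(H-\epsilon)}\}$, a set of $P$-probability at most $e^{-d(H-\epsilon)}$. Also, $\E_{Q_0}\phi\to1$. Taking $D=1-\phi$ in \eqref{eq:dual}, we obtain
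\[
\cD_\beta(C'e^{sd})\ge1-o(1)-CC'e^{d(s-\beta(H-\epsilon))}\to1
\]
for every fixed $C'$. Theorem~\ref{thm:dual} now gives $\cE(e^{sd})\to1$. \hfill$\square$

\end{document}
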